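# On the Excess Risk of Polynomial-Time Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard model of ordinal regression cuts a linear score into $k$ classes, with thresholds common to all samples. We ask how well it can be fitted in polynomial time under two assumptions: the Bayes predictor belongs to the model, and near-ties between the two best predictions are rare. The features have finite precision and an otherwise arbitrary distribution.

For equally frequent labels, we give an algorithm that returns a linear threshold model whose mean absolute error exceeds the Bayes risk by at most $4+4\ln A+\varepsilon$. Here $A$ is the ratio of the largest to the smallest gap between the optimal thresholds. The bound involves neither $k$ nor the dimension. By contrast, the proportional odds model can have excess error $k/4-1$ when $A=1$. No statistical query algorithm of polynomial complexity improves on the order $\min\{k,1+\ln A\}$. For bounded continuous labels whose conditional density is bounded above and below near the median, we obtain a consistent polynomial-time method for median regression with an unknown monotone link.

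## 1 Introduction

Ratings, clinical scores and age groups are labels that can be ordered but have no natural unit. Predicting them is the task of *ordinal regression*. A prediction is usually judged by its absolute error, that is, by how many classes it is away from the label.

Two families of methods are in common use. The *regression-based approach* fits a real-valued function to the labels and rounds it. The *threshold-based approach* [21] learns a score together with the points at which it is cut. This extra freedom matters when the score is simple, and a linear score with common thresholds is the standard model in applications. It is fitted by minimizing a convex surrogate of the loss.

Pedregosa, Bach and Gramfort [22] proved that the usual surrogates are consistent when the score is unrestricted and the thresholds vary with the sample. They also showed that consistency can be lost once the thresholds are common. This leaves open what can be achieved for the standard model.

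A natural goal is to approach the Bayes risk whenever the Bayes predictor belongs to the model. With two classes, this includes learning halfspaces with Massart noise, where approaching the Bayes risk is intractable in the statistical query model and under cryptographic assumptions [4, 6]. The absolute error is a sum of $k-1$ binary errors, so one might expect efficient methods to lose an amount of order $k$. We show that they need not, provided that the labels are spread over the scale and the thresholds are not exponentially uneven.

We assume that the Bayes predictor is a linear threshold model and that near-ties are rare, as made precise in Section 2. Our contributions are the following.

- **Result 1** gives a polynomial-time algorithm that returns a linear threshold model, for any loss that is convex in the prediction. For the absolute error and equally frequent labels, its excess risk is at most $4+4\ln A+\varepsilon$.
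- **Result 2** treats continuous labels in $[0,1]$. If the conditional density is bounded above and below near the median, the excess risk can be made arbitrarily small, with no smoothness of the link.
- **Result 3** shows that statistical query algorithms of polynomial complexity incur excess absolute error of order $\min\{k,1+\ln A\}$. The constant depends on the degree of the polynomial.
- **Result 4** shows that the proportional odds loss, and the all-threshold and immediate-threshold losses in their logistic and exponential forms, can incur excess absolute error $k/4-1$ when $A=1$.

For fixed $k$, Result 1 does not give exact consistency, and Result 3 explains why. The bound is informative when there are many classes, or when the label rarely equals the Bayes prediction.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $1\{\cdot\}$ for an indicator. The positive and negative parts of $f$ are $f_+$ and $f_-$. Vectors other than the features are in boldface.

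## 2 Problem Setting

We observe $n$ independent samples $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times[k]$, with $k\ge3$. The set $\mathcal X$ consists of the vectors of $\mathbb Z^d$ with entries at most $2^b$ in absolute value. The precision $b\ge1$ affects our running times but not our sample sizes.

The loss $\ell(y,j)$ is the cost of predicting $j$ when the label is $y$, and is given as a table of rationals. Its increments are
$$s_j(y)=\ell(y,j)-\ell(y,j+1),\qquad 1\le j\le k-1 .$$
We assume that $\ell$ is convex in the prediction, so that $s_j(y)$ is non-increasing in $j$. We scale it so that $|s_j|\le1$, and set $s_0=\max(s_1,0)$ and $s_k=\min(s_{k-1},0)$. The main example is the absolute error $|y-j|$. The scaled squared error and the quantile losses are also covered.

Let $m_j(x)=\mathbb E[s_j(Y)\mid X=x]$. The risk of a predictor $h:\mathcal X\to[k]$ is
$$\mathcal R(h)=\mathbb E\,\ell(Y,1)-\sum_{j=1}^{k-1}\mathbb E\big[s_j(Y)1\{h(X)>j\}\big]. \tag{1}$$
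Its minimum is the Bayes risk $\mathcal R^*$. A predictor $h^*$ attains it exactly when, almost surely, $m_j(X)\ge0$ for $j<h^*(X)$ and $m_j(X)\le0$ for $j\ge h^*(X)$. For the absolute error, $h^*$ is a conditional median.

A *linear threshold model* has the form
$$h(x)=1+\#\{j:\langle\mathbf w,x\rangle\ge\theta_j\},\qquad\theta_1<\dots<\theta_{k-1}.$$
The quantity $\mu(x)=\min_{1\le j<k}|m_j(x)|$ is the difference in conditional risk between the two best predictions at $x$. For a target accuracy $\varepsilon$, our assumptions are as follows.

**(A1)** Some Bayes predictor $h^*$ is a linear threshold model, with parameters $(\mathbf w^*,\boldsymbol\theta^*)$.

**(A2)** For a given $\kappa>0$, we have $P(\mu(X)<\kappa)\le \varepsilon/(160k^2(d+1)^3)$.

Without (A1), no linear threshold model reaches the Bayes risk. Assumption (A2) holds for some $\kappa$ whenever the Bayes prediction is almost surely unique. Under a Massart or Tsybakov condition with fixed parameters, $1/\kappa$ is polynomial in $d$, $k$ and $1/\varepsilon$. The noise may otherwise depend on $x$ arbitrarily, and the features may lie arbitrarily close to the decision boundaries.

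The *width* of an interior class $2\le j\le k-1$ is $g_j=\theta^*_j-\theta^*_{j-1}$. The *aspect ratio* is $A=\max_jg_j/\min_jg_j$. We write $G_{ij}$ for the total width of the classes strictly between $i$ and $j$.

**Related work.** The journal version of [22] gives sufficient conditions for consistency within a restricted function class. Yamasaki and Tanaka [23] prove that certain threshold methods are Bayes optimal when the data follow a cumulative logit model.

For the absolute error, (A1) is the median model of Manski [20] and Lee [18], whose continuous version was studied by Khan [17]. Their estimators are consistent but come with no polynomial-time guarantee. The single-index algorithms of [13, 15] learn an unknown Lipschitz link, but they need the conditional mean to be a function of the score, which (A1) does not imply. Linear and ReLU regression with Massart noise, where the link is known, are treated in [8].

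For halfspaces with noise rate at most $\eta$, error $\eta+\varepsilon$ is achievable for all feature distributions [2, 3, 7]. Applied to each threshold, this gives a bound of order $k\eta$, however small the Bayes risk is. Error arbitrarily close to the Bayes risk is known for structured features such as log-concave ones [5]. To our knowledge, no polynomial-time excess risk bound that is sublinear in $k$ was known in our setting.

We borrow three tools. Refitting within the level sets of the current predictor comes from [10, 14]. The use of Forster transforms against noise comes from [7]. Converting a predictor into a halfspace through inverse-margin weights comes from [2]. The main new step is to bound the error of a locally optimal predictor by the geometry of the thresholds.

## 3 Excess Risk of Linear Threshold Models

The table summarizes our results for the absolute error and equally frequent labels, under (A1) and (A2).

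| Method | Worst-case excess risk |
|---|---|
| Algorithm of Section 3.1 | at most $4+4\ln A+\varepsilon$ |
| Any polynomial statistical query algorithm | $\Omega(\min\{k,1+\ln A\})$ |
| Surrogates of Section 3.4, with $A=1$ | at least $k/4-1$ |

The upper bound relies on the following known algorithm.

**Theorem 1** [7, 9]. *Given a finite family of nonzero vectors in $\mathbb Q^D$, one can compute the following in randomized polynomial time, with high probability: a subspace $V$ containing at least a fraction $1/D$ of the vectors, and a rational linear bijection $\mathbf M:V\to\mathbb R^{\dim V}$. The average of $\mathbf{Mz}(\mathbf{Mz})^T/\|\mathbf{Mz}\|_2^2$, over the vectors $\mathbf z$ of the family that lie in $V$, has all its eigenvalues at least $1/(2\dim V)$.*

### 3.1 Excess risk in polynomial time

**Definition.** The *reach* of an interior class $j$ is
$$\rho_j=\max_{i\ne j}\frac{|i-j|}{1+2G_{ij}/g_j}.$$
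We set $\rho_1=\rho_k=k-1$. The *curvature* of class $j$ is
$$c_j=\mathbb E\big[(s_{j-1}(Y)-s_j(Y))\,1\{h^*(X)=j\}\big].$$

The reach lies between $1$ and $k-1$. It is large when many classes fit in a short interval next to a wide one. This cannot happen for many classes unless $A$ is very large.

**Lemma 1.** *We have $\sum_{j=2}^{k-1}\rho_j\le(k-2)(1+2\ln A)$.*

The lemmas are proved in the appendix.

**Result 1.** *Let $\varepsilon,\delta,\kappa\in(0,1)$ and assume (A1) and (A2). There is a randomized algorithm that takes $\ell,\varepsilon,\delta,\kappa$ and $n=\mathrm{poly}(d,k,1/\kappa,1/\varepsilon,\log(1/\delta))$ samples, and runs in time polynomial in the size of its input. With probability at least $1-\delta$, it returns a linear threshold model $h$ with*
$$\mathcal R(h)-\mathcal R^*\le\sum_{j=1}^k\rho_jc_j+\varepsilon. \tag{2}$$
*For the absolute error, with $\pi=\max_jP(Y=h^*(X)=j)$, this gives*
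$$\mathcal R(h)-\mathcal R^*\le\min\big\{4k\pi(1+\ln A),\ 2(k-1)P(Y=h^*(X))\big\}+\varepsilon. \tag{3}$$
*In particular, equally frequent labels give excess absolute error at most $4+4\ln A+\varepsilon$.*

The algorithm first improves a labeling of the sample by regressions within its level sets. It then finds a linear threshold model that does almost as well as this labeling. Its parameters are
$$D=d+1,\qquad\beta=\frac{\varepsilon}{10k^2},\qquad\gamma=\frac{\beta}{8D^3},$$
$$L=\lceil4D^3\ln(1/\beta)\rceil,\qquad\eta=\frac\beta L,\qquad\tau=\frac{\kappa\gamma\eta}{12D}.$$
Both stages use the following decomposition to handle features of very different scales.

**Lemma 2.** *Given $U\subseteq[n]$ and nonzero vectors $\mathbf z_i\in\mathbb Q^D$ for $i\in U$, one can compute at most $L$ layers in randomized polynomial time. A layer consists of a set $W\subseteq U$ and vectors $\mathbf p_i=\mathbf{Mz}_i$ for $i\in W$, where $\mathbf M$ is linear and injective on the span of these $\mathbf z_i$. Its inner and outer parts are*
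$$I=\{i\in W:\|\mathbf p_i\|_1\le1\},\qquad O=\{i\in W:\|\mathbf p_i\|_1\ge1\}.$$
*The inner parts are disjoint and cover all but at most $\beta n$ elements of $U$. For every layer, every set $\mathcal E$ of at most $\gamma n$ indices and every vector $\mathbf v$,*
$$\frac1n\sum_{i\in O\setminus\mathcal E}\frac{|\langle\mathbf v,\mathbf p_i\rangle|}{\|\mathbf p_i\|_1}\ge\gamma\|\mathbf v\|_\infty. \tag{4}$$

**Stage 1.** We maintain a labeling $t\in[k]^n$, initially constant. Its empirical risk is $\widehat{\mathcal R}(t)=\frac1n\sum_i\ell(y_i,t_i)$.

For each $j\in[k]$, apply Lemma 2 to $U=\{i:t_i=j\}$ and $\mathbf z_i=(x_i,-1)$. Each layer and each $\mathbf v$ with $\|\mathbf v\|_\infty\le1$ define an *inner move* and an *outer move*, respectively
$$f_i=\langle\mathbf v,\mathbf p_i\rangle1\{i\in I\}\qquad\text{and}\qquad f_i=\frac{\langle\mathbf v,\mathbf p_i\rangle}{\|\mathbf p_i\|_1}1\{i\in O\}.$$
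Both satisfy $|f_i|\le1$. The empirical gain of a move is
$$\widehat\Gamma(f)=\frac1n\sum_i\big[(f_i)_+s_j(y_i)-(f_i)_-s_{j-1}(y_i)\big].$$
The summand equals $\min\{f_is_j(y_i),f_is_{j-1}(y_i)\}$, so maximizing over $\mathbf v$ is a linear program. For the absolute error, it is a least absolute deviation regression.

If some move has gain at least $\tau$, replace each $t_i$ by $\lfloor t_i+f_i+\omega\rfloor$, clipped to $[1,k]$. Choose $\omega\in[0,1)$ to minimize the empirical risk, which requires trying at most $n+1$ values. Then recompute the layers and repeat, until no move has gain at least $\tau$.

For uniform $\omega$, the expected decrease of $\widehat{\mathcal R}$ is at least $\widehat\Gamma(f)$. Clipping only helps, because $s_0\ge0\ge s_k$. There are therefore at most $k/\tau$ updates.

**Stage 2.** A *candidate* is a pair $(\mathbf w,\boldsymbol\theta)$ with increasing thresholds and with $\langle\mathbf w,x_i\rangle\ne\theta_j$ for all $i,j$. Let $h$ be its predictor. For each $j\in[k-1]$, apply Lemma 2 to
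$$U_j=\big\{i:1\{t_i>j\}\ne1\{h(x_i)>j\}\big\},\qquad\mathbf z_i=\frac{(x_i,-1)}{|\langle\mathbf w,x_i\rangle-\theta_j|}.$$
Each layer gives weights and a linear form,
$$\lambda_i=1\{i\in I\}+\frac{\eta\,1\{i\in O\}}{\|\mathbf p_i\|_1},\qquad\Lambda(\mathbf w',\boldsymbol\theta')=\frac1n\sum_{i\in W}\lambda_is_j(y_i)\langle(\mathbf w',\theta'_j),\mathbf z_i\rangle.$$
If all these forms are positive at the candidate, return it. Otherwise, use a form that is not positive there as a cut in the ellipsoid method. The proof below gives the details of this search.

The next lemma contains all the sampling estimates. Write
$$h_i^*=h^*(x_i),\qquad a_i=m_{h_i^*-1}(x_i)-m_{h_i^*}(x_i),\qquad\mathcal E=\{i:\mu(x_i)<\kappa\}.$$

**Lemma 3.** *For a suitable $n$ as in Result 1, the following statements hold with probability at least $1-\delta/2$.*

*(a) For $0\le j\le k$, we have $\big|\frac1n\sum_iF_i\,(s_j(y_i)-m_j(x_i))\big|\le\tau$ whenever $(F_i)$ is one of the following:*

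- *$1\{h_i^*>j\}$, or $1\{t_i>j\}$ for a labeling reached in Stage 1;*
- *the positive or negative part of a move;*
- *a coordinate of $\lambda_i\mathbf p_i/2$, extended by zero, for a layer of any candidate.*

*(b) Every linear threshold model $h$ satisfies $\mathcal R(h)-\mathcal R^*\le\widehat{\mathcal R}(h)-\widehat{\mathcal R}(h^*)+\varepsilon/10$.*

*(c) We have $|\mathcal E|\le\gamma n$ and $\frac1n\sum_i\rho_{h_i^*}a_i\le\sum_j\rho_jc_j+\varepsilon/10$.*

*Proof of Result 1.* The output of Theorem 1 can be checked, so by repetition all calls to it succeed with probability at least $1-\delta/2$. We work on this event and on that of Lemma 3.

*Step 1: a direction that helps every wrong prediction.* Let $t$ be the final labeling of Stage 1, and let $e_i\in[0,k]$ be the conditional excess risk of predicting $t_i$ at $x_i$. Let $\Gamma(f)$ be the gain of a move with each $s_j(y_i)$ replaced by $m_j(x_i)$. By the stopping rule and Lemma 3(a),
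$$\Gamma(f)\le3\tau\quad\text{for every move }f. \tag{5}$$

Choose finite numbers $\theta_0^*<\theta_1^*$ and $\theta_k^*>\theta_{k-1}^*$ that enclose all the scores $\langle\mathbf w^*,x_i\rangle$. Fix $j\in[k]$. For the indices with $t_i=j$, set
$$\xi_i=\frac{2\langle\mathbf w^*,x_i\rangle-\theta^*_{j-1}-\theta^*_j}{\theta_j^*-\theta_{j-1}^*}.$$
Call such an index *right* if $h_i^*=j$, and *wrong* otherwise.

A right index has $e_i=0$ and $|\xi_i|\le1$. Since $m_{j-1}(x_i)\ge0\ge m_j(x_i)$, it contributes at least $-\min(1,a_i)|f_i|$ to $n\Gamma(f)$.

For a wrong index, $\xi_i$ has the sign of $h_i^*-j$. Moreover $|\xi_i|\ge1$, and $|\xi_i|\ge1+2G_{h_i^*j}/g_j$ if $j$ is interior. In all cases $|h_i^*-j|\le\rho_j|\xi_i|$. Put $r_i=m_j(x_i)$ if $h_i^*>j$, and $r_i=-m_{j-1}(x_i)$ otherwise. Then $r_i\ge\mu(x_i)$, and convexity of the loss gives
$$e_i\le r_i|h_i^*-j|\le\rho_jr_i|\xi_i|. \tag{6}$$
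If $f_i$ is a non-negative multiple of $\xi_i$, this index contributes exactly $r_i|f_i|$ to $n\Gamma(f)$.

*Step 2: the risk of the labeling.* Fix a layer of the level set $j$. Since $\xi_i$ is a linear function of $\mathbf z_i$, there is a vector $\mathbf u$ with $\xi_i=\langle\mathbf u,\mathbf p_i\rangle$ on $W$.

We first bound $\mathbf u$. If $\mathbf u\ne0$, take the outer move with $\mathbf v=\mathbf u/\|\mathbf u\|_\infty$. Right indices in $O$ have $|f_i|\le1/\|\mathbf u\|_\infty$. By (4),
$$\Gamma(f)\ge\frac\kappa n\sum_{i\in O\setminus\mathcal E}|f_i|-\frac2n\sum_{i\in O\text{ right}}|f_i|\ge\kappa\gamma-\frac2{\|\mathbf u\|_\infty}.$$
As $3\tau\le\kappa\gamma/2$, inequality (5) forces $\|\mathbf u\|_\infty\le4/(\kappa\gamma)$.

The inner move with $\mathbf v=\kappa\gamma\mathbf u/4$ is therefore allowed. Applying (5) to it gives
$$\frac1n\sum_{i\in I\text{ wrong}}r_i|\xi_i|\le\frac1n\sum_{i\in I\text{ right}}a_i+\frac{12\tau}{\kappa\gamma}.$$
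The last term is at most $\eta$. Multiply by $\rho_j\le k$, use (6), and sum over the at most $kL$ layers. At most $k\beta n$ indices belong to no inner part. Hence
$$\frac1n\sum_ie_i\le\frac1n\sum_i\rho_{h_i^*}a_i+k^2L\eta+k^2\beta\le\sum_j\rho_jc_j+\frac{3\varepsilon}{10}.$$
The empirical form of (1) and Lemma 3(a) now give
$$\widehat{\mathcal R}(t)-\widehat{\mathcal R}(h^*)\le\sum_j\rho_jc_j+\frac{3\varepsilon}{10}+2k\tau. \tag{7}$$

*Step 3: the cuts are valid.* Let $K$ be the open cone of pairs $(\mathbf w',\boldsymbol\theta')$ with increasing thresholds such that, for all $i,j$, the number $\langle\mathbf w',x_i\rangle-\theta'_j$ is positive if $h_i^*>j$ and negative otherwise. Lowering the thresholds $\boldsymbol\theta^*$ slightly gives a point of $K$.

Take any form $\Lambda$ of Stage 2 and any point of $K$. Write $\langle(\mathbf w',\theta'_j),\mathbf z_i\rangle=\langle\mathbf u,\mathbf p_i\rangle$ on $W$. Then $\mathbf u\ne0$, and $m_j(x_i)\langle\mathbf u,\mathbf p_i\rangle\ge0$ for all $i\in W$. By (4),
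$$\frac1n\sum_{i\in W}\lambda_im_j(x_i)\langle\mathbf u,\mathbf p_i\rangle\ge\eta\kappa\gamma\|\mathbf u\|_\infty.$$
By Lemma 3(a), replacing $m_j(x_i)$ with $s_j(y_i)$ changes the left side by at most $2D\tau\|\mathbf u\|_\infty$. Since $2D\tau<\eta\kappa\gamma$, the form $\Lambda$ is positive on all of $K$.

*Step 4: the search stops.* The cone $K$ is defined by strict inequalities with integer coefficients at most $2^b$ in absolute value. Its intersection with the unit ball therefore contains a ball $B(\mathbf o,r)$ of known radius $r=2^{-\mathrm{poly}(d,k,b)}$ [12].

Start the ellipsoid method from the unit ball. At a center $\mathbf e$, choose a rational point $\mathbf e'$ within distance $r/2$ for which no sample score equals a threshold. If its thresholds are not increasing, take a form $\Lambda=\theta_{j+1}-\theta_j$ with $\Lambda(\mathbf e')\le0$. Otherwise, test the candidate $\mathbf e'$.

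Unless the candidate is returned, we have a form that is positive on $K$ and satisfies $\Lambda(\mathbf e')\le0$. For $\mathbf y\in B(\mathbf o,r/2)$ we have $\mathbf y+\mathbf e'-\mathbf e\in K$, and so $\Lambda(\mathbf y)>\Lambda(\mathbf e)$. Every cut thus retains $B(\mathbf o,r/2)$. After $\mathrm{poly}(d,k,b)$ cuts the ellipsoid would have smaller volume than this ball [12], so a candidate is returned before then.

*Step 5: the risk of the output.* For the returned candidate, let $\sigma_{ij}=\operatorname{sign}(\langle\mathbf w,x_i\rangle-\theta_j)$. In each of its layers, $\langle(\mathbf w,\theta_j),\mathbf z_i\rangle=\sigma_{ij}$. The outer weights are at most $\eta$, so positivity of $\Lambda$ gives
$$\frac1n\sum_{i\in I}s_j(y_i)\sigma_{ij}\ge-\eta.$$
By the empirical form of (1),
$$\widehat{\mathcal R}(h)-\widehat{\mathcal R}(t)=-\frac1n\sum_{j=1}^{k-1}\sum_{i\in U_j}s_j(y_i)\sigma_{ij}\le k(L\eta+\beta)=2k\beta.$$
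Combine this with (7) and Lemma 3(b). Since $2k\tau+2k\beta\le\varepsilon/5$, we obtain (2).

For the absolute error, $c_j=2P(Y=h^*(X)=j)$ for interior $j$, and $c_j=P(Y=h^*(X)=j)$ for $j\in\{1,k\}$. Lemma 1 gives the first bound in (3), and $\rho_j\le k-1$ gives the second. □

### 3.2 Consistency for continuous labels

Result 1 measures the excess error in classes. For a continuous label, we are free to make the classes as narrow as we wish.

Let $Y\in[0,1]$ have a conditional median of the form $\mathrm{med}(x)=\psi(\langle\mathbf w^*,x\rangle)$. The link $\psi$ is unknown and non-decreasing, and it may have jumps and flat parts. We assume that, for a known $c\in(0,1/2]$ and all $r\in(0,1]$, almost surely
$$P(Y\le\mathrm{med}(X)-r\mid X)\le\tfrac12-cr,\qquad P(Y\ge\mathrm{med}(X)+r\mid X)\le\tfrac12-cr. \tag{8}$$
This holds if the conditional density is uniformly bounded below within a fixed distance of the median. It also holds if, given $X$, the label equals $\mathrm{med}(X)$ with probability at least $1/2+c$ and is otherwise arbitrary.

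**Result 2.** *In this setting, let $1/\varepsilon\ge2$ be an integer. With $\mathrm{poly}(d,1/c,1/\varepsilon,1/\delta)$ samples, and in time polynomial in these parameters and $b$, one can find a vector $\mathbf w$ and a non-decreasing step function $\widehat\psi$ such that, with probability at least $1-\delta$,*
$$\mathbb E|Y-\widehat\psi(\langle\mathbf w,X\rangle)|-\mathbb E|Y-\mathrm{med}(X)|\le3\varepsilon+\min\{T_1,T_2\}.$$
*Here $C$ is a universal constant and*
$$T_1=2P(|Y-\mathrm{med}(X)|\le\varepsilon),$$
$$T_2=C\big(d(b+\ln d)+\ln(1/\varepsilon)\big)\sup_yP(y\le Y\le y+\varepsilon).$$

*Proof.* See the appendix. □

If the conditional density is also uniformly bounded above near the median, then $T_1=O(\varepsilon)$. The method is then consistent at a polynomial rate, uniformly over links and feature distributions. The term $T_2$ covers labels that often equal their median, provided that their marginal distribution is spread out.

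### 3.3 A lower bound for statistical query algorithms

Empirical risk minimization over linear threshold models has vanishing excess risk under (A1). Any obstacle to improving Result 1 is therefore computational.

A *statistical query* algorithm [16] submits functions $\Phi(x,y)\in[-1,1]$ and receives $\mathbb E\,\Phi(X,Y)$, up to an adversarial error bounded by the tolerance. We allow it to return any predictor.

**Result 3.** *For every integer $q\ge1$ there is $c(q)>0$ with the following property. Fix $k\ge3$ and $A\ge1$, and let $d$ be large enough. Every randomized algorithm that makes at most $d^q$ queries of tolerance $d^{-q}$ has expected excess absolute error at least*
$$c(q)\min\{k,1+\ln A\}$$
*on some distribution. This distribution has equally frequent labels, satisfies (A1) with aspect ratio at most $A$, and has $\mu(X)\ge c(q)$ almost surely. Its precision $b$ does not depend on $d$.*

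*Proof.* See the appendix. □

The construction uses a wide class to hide points of a distant class. This is the situation that the reach measures in the upper bound.

### 3.4 Excess risk of convex surrogates

Let $\phi$ be the logistic or exponential loss and $\sigma$ the sigmoid function. With $\theta_0=-\infty$ and $\theta_k=\infty$, three threshold-based surrogates studied in [22] are
$$\Psi^{\rm AT}(y,\boldsymbol\theta,f)=\sum_{j=1}^{y-1}\phi(f-\theta_j)+\sum_{j=y}^{k-1}\phi(\theta_j-f),$$
$$\Psi^{\rm IT}(y,\boldsymbol\theta,f)=\phi(f-\theta_{y-1})+\phi(\theta_y-f),$$
$$\Psi^{\rm CL}(y,\boldsymbol\theta,f)=-\log\big(\sigma(\theta_y-f)-\sigma(\theta_{y-1}-f)\big).$$
We minimize their population risk over linear scores and ordered common thresholds. The following example, in the spirit of Long and Servedio [19], shows that the fitted score can reverse the order of all the interior classes.

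**Result 4.** *For each of these surrogates and each $k\ge5$, there is a distribution with $d=2$ and equally frequent labels that satisfies (A1) for the absolute error, with $A=1$ and $\mu\ge1/2$. On this distribution, every score that minimizes the surrogate risk has excess absolute error at least $k/4-1$, even if its thresholds are then refitted.*

*Proof.* Let $\mathbf v=(1,-N)$ for a positive integer $N$, and let $0<\zeta<1/k$. Define the distribution as follows.

- For each $2\le j\le k-1$, put mass $1/k$ on $X=\zeta j\mathbf v$, with $Y=j$.
- Put mass $1/(2k)$ on each of $(1,0)$ and $(0,1)$. There $Y=k$ with probability $3/4$, and $Y=1$ otherwise.
- Do the same at $(-1,0)$ and $(0,-1)$, with the labels $1$ and $k$ exchanged.

The Bayes predictor has $\mathbf w^*=(N+1,1)$ and $\theta_j^*=\zeta(j+1/2)$, so the stated conditions hold.

The minimal surrogate risk is bounded uniformly in $N$ and $\zeta$, as one sees by taking $\mathbf w=0$. Both extreme labels occur at each of the four unit vectors. Every minimizer therefore satisfies $\theta_1\ge|w_i|-C$ and $\theta_{k-1}\le C-|w_i|$ for $i=1,2$, with $C$ independent of $N$ and $\zeta$. The same argument bounds the sublevel sets, so minimizers exist and lie in a fixed compact set.

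At $\zeta=0$ the risk does not depend on $N$. For fixed $\boldsymbol\theta$, write $\Psi_y(f)=\Psi(y,\boldsymbol\theta,f)$. The terms involving $w_2$ are proportional to
$$\tfrac34[\Psi_k(w_2)+\Psi_1(-w_2)]+\tfrac14[\Psi_1(w_2)+\Psi_k(-w_2)].$$
This convex function has derivative $\frac12(\Psi_k'(0)-\Psi_1'(0))<0$ at zero. Thus $w_2>0$ on the compact set of minimizers, and we can choose $N$ so that $\langle\mathbf w,\mathbf v\rangle<0$ on this set.

The risk is jointly continuous in $(\zeta,\mathbf w,\boldsymbol\theta)$, with values in $[0,\infty]$. The same strict inequality therefore holds for all minimizers when $\zeta$ is small. Taking $1/\zeta$ to be an integer and rescaling makes the features integral.

Any threshold rule on such a score is non-increasing in $j$ along the points $\zeta j\mathbf v$. Its errors at the labels $j$ and $k+1-j$ sum to at least $|k+1-2j|$. These points have no noise, so the excess risk is at least $\lfloor(k-2)^2/4\rfloor/k\ge k/4-1$. □

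## 4 Conclusion and Future Work

We have studied linear threshold models when the Bayes predictor belongs to the model and near-ties are rare. For equally frequent labels, excess absolute error of order $\min\{k,1+\ln A\}$ is achievable in polynomial time, and polynomial statistical query algorithms cannot improve this order. For continuous labels, density bounds near the median give exact consistency.

The polynomial in Result 1 has a large degree, and we have not implemented the algorithm. It would be useful to find a version that is competitive in practice. Our analysis also needs the loss to be convex in the prediction, which leaves the zero-one loss open.

## 5 Appendix

*Proof of Lemma 1.* Let $F$ equal $1/g_j$ on $(\theta_{j-1}^*,\theta_j^*)$ for each interior $j$, and zero elsewhere. Then $\int F=k-2$. Let $F^*(z)$ be the supremum of the averages of $F$ over open intervals containing $z$.

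The Hardy–Littlewood inequality gives $|\{F^*>\lambda\}|\le2(k-2)/\lambda$. Indeed, any compact subset of this set is covered by finitely many intervals with average above $\lambda$, and a minimal subcover covers no point more than twice.

Let $j$ be interior and $i\ne j$. Class $j$ and the classes strictly between $i$ and $j$ form an interval of length $g_j+G_{ij}$, on which $F$ integrates to $|i-j|$. Hence $\rho_j\le g_jF^*(z)$ for every $z\in(\theta_{j-1}^*,\theta_j^*)$. Since $F^*\le1/g_{\min}$,
$$\sum_{j=2}^{k-1}\rho_j\le\int_{\theta_1^*}^{\theta_{k-1}^*}F^*\le\frac{\theta_{k-1}^*-\theta_1^*}{g_{\max}}+\int_{1/g_{\max}}^{1/g_{\min}}\frac{2(k-2)}\lambda\,d\lambda\le(k-2)(1+2\ln A).\qquad\square$$

*Proof of Lemma 2.* Start with $U'=U$. While $|U'|>\beta n$, apply Theorem 1 to the vectors indexed by $U'$ and put $W=\{i\in U':\mathbf z_i\in V\}$. Rescale $\mathbf M$ so that the $\lceil|W|/(4D^2)\rceil$-th smallest of the norms $\|\mathbf p_i\|_1$ equals one. Record the layer and remove $I$ from $U'$.

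Since $|I|\ge|W|/(4D^2)\ge|U'|/(4D^3)$, this stops after at most $L$ layers.

To prove (4), let $\|\mathbf v\|_\infty=1$ and $f_i=|\langle\mathbf v,\mathbf p_i\rangle|/\|\mathbf p_i\|_1\in[0,1]$. By Theorem 1,
$$\sum_{i\in W}f_i\ge\sum_{i\in W}f_i^2\ge\frac1D\sum_{i\in W}\frac{\langle\mathbf v,\mathbf p_i\rangle^2}{\|\mathbf p_i\|_2^2}\ge\frac{|W|}{2D^2}.$$
Fewer than $|W|/(4D^2)$ indices of $W$ lie outside $O$. The sum over $O$ is thus at least $|W|/(4D^2)\ge2\gamma n$. Removing $\mathcal E$ costs at most $\gamma n$. □

*Proof of Lemma 3.* We show that the arrays in (a) come from one class of functions whose complexity depends on neither $n$ nor $b$.

A layer is described by two matrices, one giving equations for $V$ and the other giving $\mathbf M$. Given membership in $U$, membership of a point in $W$, $I$ or $O$ is decided from these matrices and those of the earlier layers. An update in Stage 1 is described by $j$, at most $L$ layers, the type of move, $\mathbf v$ and $\omega$. There are at most $k/\tau$ updates, and each rounding takes a bounded number of comparisons. A layer of Stage 2 also needs the candidate and the index $j$.

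All the arrays are therefore restrictions to the sample of functions $F(x)$ computed by a single program, with $N=\mathrm{poly}(d,k,L,1/\tau)$ real parameters, arithmetic operations and comparisons. We truncate its output to $[-1,1]$, and return zero on a division by zero.

Goldberg and Jerrum [11] prove that a class of sets whose membership test uses $N$ real parameters and $N$ such operations has VC dimension $O(N^2)$. This applies to the sets $\{x:F(x)>u\}$. By Sauer's lemma, they have at most $(n+1)^{O(N^2)}$ traces on the sample.

Given the features, the variables $s_j(y_i)-m_j(x_i)$ are independent, centered and bounded. For $n$ as in Result 1, Hoeffding's inequality and a union bound show that their sums over all these traces are at most $\tau n/3$ in absolute value, for all $j$, with probability at least $1-\delta/6$. The identity $F=\int_{-1}^11\{F>u\}\,du-1$ then gives (a).

By (1), statement (b) follows from uniform convergence of the averages of $s_j(Y)1\{X\in H\}$ over halfspaces $H$. Statement (c) follows from Hoeffding's inequality, because (A2) says that $P(\mu(X)<\kappa)\le\gamma/2$, and $0\le\rho_{h_i^*}a_i\le2k$. For polynomial $n$, each of the two fails with probability at most $\delta/6$. □

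*Proof of Result 2.* Let $k=1+1/\varepsilon$ and $N=\lceil640k^2(d+1)^3/\delta\rceil$. Draw $\omega$ uniformly from $\{0,1/N,\dots,(N-1)/N\}$. Put
$$u_j=(j-\omega)\varepsilon,\qquad\mathrm{bin}(y)=1+\#\{j\in[k-1]:u_j\le y\}.$$
Since binning is monotone, $h^*(x)=\mathrm{bin}(\mathrm{med}(x))$ is a conditional median of $\mathrm{bin}(Y)$.

We first verify (A1). Consider the inequalities $\langle\mathbf w,x-x'\rangle\ge1$, for all $x,x'$ in the support with $h^*(x)>h^*(x')$. A multiple of $\mathbf w^*$ satisfies this finite system. By Cramer's rule, it has an integer solution $\mathbf w$ with entries at most $d!\,2^{(b+1)d}$ in absolute value.

The resulting scores are integers in $[-Z,Z]$, for an integer $Z$ with $\ln Z=O(d(b+\ln d))$.  Set
$$\theta_j=j/k+\max\{\langle\mathbf w,x\rangle:h^*(x)\le j\},$$
where $x$ ranges over the support and an empty maximum is $-Z-1$. These thresholds represent $h^*$, and their gaps lie in $[1/k,2Z+2]$. Thus (A1) holds with $A\le k(2Z+2)$.

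We next verify (A2). A fixed number is at distance less than $\varepsilon/(2N)$ from the grid for at most one value of $\omega$. By Markov's inequality, with probability at least $1-\delta/2$ over $\omega$, the variable $\mathrm{med}(X)$ is that close to the grid with probability at most $2/(N\delta)$. At all other points, (8) gives $\mu\ge c\varepsilon/N$. So (A2) holds with $\kappa=c\varepsilon/N$ and target accuracy $1/2$.

Apply Result 1 to the binned labels with failure probability $\delta/2$, and predict $u_{h(x)}$. We have
$$|Y-u_{h(X)}|\le\varepsilon\big(|\mathrm{bin}(Y)-h(X)|+1\big),$$
$$|Y-\mathrm{med}(X)|\ge\varepsilon\big(|\mathrm{bin}(Y)-h^*(X)|-1\big).$$
The excess risk is therefore at most $2\varepsilon$ plus $\varepsilon$ times the excess risk of $h$ for the binned labels. Two numbers in the same bin are within $\varepsilon$ of each other, and $\pi\le\sup_yP(y\le Y\le y+\varepsilon)$. Substituting these facts and the bound on $A$ into (3) completes the proof. □

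*Proof of Result 3.* Let $\nu=3q+2$ and $B=2\nu$. Constants in this proof depend only on $q$.

*Choice of the thresholds.* We assign positive integer widths $g_1,\dots,g_k$ to all the classes, with ratios at most $A$. We also choose a set $\mathcal S$ of pairs $i<j$, with distinct first entries and distinct second entries, such that
$$g_j\ge BG_{ij}\ \text{ for }(i,j)\in\mathcal S,\qquad\sum_{(i,j)\in\mathcal S}(j-i)=\Omega\big(k\min\{k,1+\ln A\}\big). \tag{9}$$
There are three cases.

1. If $A<B$, take equal widths and the pairs $(2l-1,2l)$. Then $G_{ij}=0$, and the sum is $\lfloor k/2\rfloor$.

2. If $B\le A\le(kB)^4$, let $H=\min\{\lfloor\log_BA\rfloor,\lfloor\log_2k\rfloor\}$, which is $\Omega(1+\ln A)$. Let $v(j)$ be the exponent of $2$ in $j$, and put $g_j=B^{\min\{v(j),H\}}$. Pair each $j$ having $v(j)=l\in[H]$ with $i=j-2^{l-1}$. The first entry determines the second, since $j=i+2^{v(i)}$. Moreover
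$$G_{ij}=\sum_{a=0}^{l-2}2^{l-2-a}B^a\le B^{l-1}=g_j/B.$$
At least $k/(3\cdot2^l)$ classes have $v(j)=l$, so the sum is at least $Hk/6$.

3. If $A>(kB)^4$, let $H=\min\{\lfloor k/3\rfloor,\lfloor\log_{2B}(A/k)\rfloor\}$, which is $\Omega(\min\{k,1+\ln A\})$. Give width one to the first $k-H$ classes. For $l\in[H]$, give width $k(2B)^l$ to the class $j=k-H+l$, and pair it with $i=l$. Then $G_{ij}\le2k(2B)^{l-1}=g_j/B$, and the sum is $H(k-H)$.

Multiply all the widths by $B$. Now $g_j\ge\nu(G_{ij}+1)$ for every pair. Put $\theta_j^*=g_1+\dots+g_j$.

*The distributions.* Let $\mathbf u$ be uniform on $\{0,1\}^{d-1}$. For a set $S\subseteq[d-1]$ of size $\nu$, define
$$N_S=\sum_{l\in S}u_l,\qquad\chi_S=(-1)^{N_S}\Big(1-\frac{N_S}\nu\Big),\qquad M_S=\frac12\Big(1-\frac1{2\nu}-\chi_S\Big).$$
Then $M_S=-1/(4\nu)$ if $N_S=0$, and $1/(4\nu)\le M_S\le1$ otherwise. The function $\chi_S$ is a linear combination of the parities on $S$ and on its subsets of size $\nu-1$. In particular, it has mean zero.

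Under $P_S$, each pair $(i,j)\in\mathcal S$ is selected with probability $1/(2k)$. Given the pair,
$$X=\big(\theta_i^*-1,\ (G_{ij}+1)\mathbf u\big).$$
The label is $j$ with probability $(1+M_S)/2$, and $i$ otherwise.

Each label receives in this way a mass of at most $1/k$, which does not depend on $S$. We complete the mass of every label $j$ to $1/k$ with a noiseless point at $X=(\theta_j^*-2,\mathbf 0)$. The first coordinate of $X$ identifies the component of this mixture.

Take $\mathbf w^*=(1,\mathbf 1_S)$. On a pair, the score is $\theta_i^*-1+(G_{ij}+1)N_S$. It lies in class $i$ if $N_S=0$. It lies in class $j$ otherwise, because $g_j\ge\nu(G_{ij}+1)$. So (A1) holds, and $\mu\ge1/(4\nu)$.

Let $P_0$ be the same distribution with $\chi_S$ replaced by zero. Its Bayes predictor $h_0$ predicts $j$ on every pair $(i,j)$. Since $\chi_S$ has mean zero, $\mathcal R_0(h_0)=\mathcal R_S(h_0)$. Hence
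$$\mathcal R_0^*-\mathcal R_S^*=\frac{2^{-\nu}}{8\nu k}\sum_{(i,j)\in\mathcal S}(j-i). \tag{10}$$

*The queries.* We use the orthogonality argument of [1], which was applied to Massart noise in [2]. Choose a family of at least $\binom{d-1}\nu/(d-1)=\Omega(d^{3q+1})$ sets $S$ whose elements have the same sum modulo $d-1$. Two of them share at most $\nu-2$ elements. The functions $\chi_S$ are therefore orthogonal, and each has norm at most one.

For any query $\Phi$, we have $\mathbb E_S\Phi-\mathbb E_0\Phi=\mathbb E[F(\mathbf u)\chi_S(\mathbf u)]$, where $|F|\le1$ and $F$ does not depend on $S$. By Bessel's inequality, this exceeds $d^{-q}$ in absolute value for at most $d^{2q}$ sets.

Fix the random bits of the algorithm, answer every query with its mean under $P_0$, and let $h$ be the output. Treat $|y-h(x)|/k$ as one more query. For all but $(d^q+1)d^{2q}$ sets $S$, the answers are valid for $P_S$, and
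$$\mathcal R_S(h)\ge\mathcal R_0(h)-kd^{-q}\ge\mathcal R_0^*-kd^{-q}.$$
The exceptional sets form a fraction $O(1/d)$ of the family. Now average over $S$ and the random bits, using an oracle that returns the mean under $P_0$ whenever it is a valid answer. For large $d$, some $S$ has expected excess risk at least half of (10). Together with (9), this proves the result. □
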